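# A Short Proof of Safety and Completeness for Goal-Oriented Safe Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** The GoOSE algorithm of Turchetta, Berkenkamp and Krause makes an interactive learning algorithm safe under an unknown constraint. Their main theorem states that GoOSE visits only safe decisions and identifies the safely reachable region within an explicit number of rounds. Its proof uses eighteen lemmas, several of them imported from earlier work. We prove the theorem, with the same constants, from two elementary lemmas and the standard confidence bound for kernel regression. One lemma compares two closures and yields all three inclusions in the theorem. The other concerns repeated measurements of a single decision and reduces the sample complexity to the pigeonhole principle. We also show that the printed definitions need two small corrections, without which the statement is false.

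## 1 Introduction

A safe learning agent starts from a few decisions known to be safe, measures an unknown constraint there, and uses continuity to certify further decisions. GoOSE (Turchetta et al., 2019) does this only when an external optimizer, the oracle, asks for an uncertified decision. It keeps a pessimistic and an optimistic estimate of the reachable safe region. Its main guarantee is that, after a bounded number of rounds, the pessimistic estimate contains the optimistic one and both lie between two benchmark sets.

The published proof follows the growth of the pessimistic set through a sequence of epochs. We show that this growth need not be tracked. If the optimistic set is not contained in the pessimistic one, the first step at which its construction leaves the pessimistic set exhibits a safe decision with a wide confidence interval. The algorithm then measures such a decision, and no decision can remain uncertain under many measurements.

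**Related work.** The epoch argument comes from Sui et al. (2015) and was extended to graphs by Turchetta et al. (2016). The analysis of GoOSE adds per-decision measurement counts and separate inductions for the optimistic set. Prajapat et al. (2022) extend GoOSE to several agents, and Murali et al. (2026) use per-state counts with a different estimator.

The simplest related analysis we know is that of Prajapat et al. (2024, Thms. 1 and 2). They count uncertain measurements with the information-gain sum of Srinivas et al. (2010), which also removes the size of the domain from the bound. They then compare the two safe sets by following a continuous path to a boundary. Their sets differ from those of GoOSE, and the path argument needs topological and controllability assumptions. Their count can be transferred to GoOSE (Sec. 3), but the inclusions between its recursively defined sets then remain to be proved.

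Our lemmas have familiar precursors. Lemma 1 combines least-fixed-point induction (Tarski, 1955), already used for safe exploration by Sui et al. (2015), with a first-exit argument. The latter is related to the boundary argument above and to Lemma 17 of Turchetta et al. (2019). Lemma 2 refines the standard variance bound for repeated measurements (Shekhar and Javidi, 2018). Fiedler et al. (2024) discuss how confidence bounds depend on the regularizer, which is the source of one of our corrections.

**Contribution.** We replace the epochs, the expansion lemmas and the separate set inductions with one comparison lemma, applied three times. We replace the information-gain sum, which the original proof and that of Prajapat et al. (2024) both use, with a scalar recursion at one decision. The only imported theorem is a confidence bound for regression, which the earlier proofs also import.

## 2 Problem Statement and Background

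Decisions are the nodes of a finite directed graph on a set $\mathcal D$. A decision $x$ is safe if $q(x)\ge0$, where $q:\mathcal D\to\mathbb R$ is unknown. We are given a nonempty set $S_0$ of safe decisions, any two of which are joined by a path inside $S_0$. In each round $t=0,1,2,\dots$, the agent takes at most one measurement $q(x_t)+\eta_t$.

**Regularity.** As in the original analysis, $k$ is a kernel with $k(x,x)\le1$, and $q$ has RKHS norm $\|q\|_k\le B_q$ and is $L$-Lipschitz for the kernel metric $d$. The noise is $\sigma$-sub-Gaussian for some $\sigma>0$, that is, $\mathbb E[e^{s\eta_t}\mid\text{past},x_t]\le e^{s^2\sigma^2/2}$ for all real $s$.

**Confidence bounds.** Let $\mathbf y$ collect the measurements taken before round $t$. Let $\mathbf K$ be the kernel matrix of their locations, and let $\mathbf k(x)$ contain the kernel values between these locations and $x$. With a regularizer $\lambda>0$, the Gaussian process posterior is
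$$
\mu_{t-1}(x)=\mathbf k(x)^\top(\mathbf K+\lambda I)^{-1}\mathbf y,\qquad
\sigma_{t-1}^2(x)=k(x,x)-\mathbf k(x)^\top(\mathbf K+\lambda I)^{-1}\mathbf k(x).
$$
The information capacity $\gamma_t$ is the maximum of $\frac12\ln\det(I+\sigma^{-2}\mathbf K)$ over lists of at most $t$ decisions, with repetitions allowed.

Set $l_0=0$ on $S_0$, $l_0=-\infty$ elsewhere, and $u_0=\infty$. Given a positive nondecreasing sequence $\beta_t$, define
$$
l_t=\max\{l_{t-1},\,\mu_{t-1}-\beta_t^{1/2}\sigma_{t-1}\},\qquad
u_t=\min\{u_{t-1},\,\mu_{t-1}+\beta_t^{1/2}\sigma_{t-1}\}.
$$
For $t\ge1$, the width $w_t=u_t-l_t$ is at most $2\beta_t^{1/2}\sigma_{t-1}$. We write $\mathcal E$ for the event that $l_t\le q\le u_t$ on $\mathcal D$ in every round.

## 3 Guarantees for Goal-oriented Safe Exploration

**Pessimistic and optimistic sets.** A function $\varphi$ on $\mathcal D$ and a set $S$ certify the decisions
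$$
N_\varphi(S)=\{x\in\mathcal D:\ \varphi(z)\ge L\,d(x,z)\text{ for some }z\in S\}.
$$
For $U\supseteq S_0$, let $\operatorname{Erg}(U)$ consist of the $x\in U$ that can be reached from $S_0$ and that have a return path to $S_0$ inside $U$. The closure $\operatorname{cl}_\varphi(S)$ is the limit of the iteration
$$
S\leftarrow\operatorname{Erg}\big(S\cup N_\varphi(S)\big).\tag{1}
$$
Fix an accuracy $\epsilon>0$. The two benchmarks and the two sets kept by GoOSE are all closures:
$$
\tilde R_\epsilon=\operatorname{cl}_{q-\epsilon}(S_0),\qquad
\tilde R_0=\operatorname{cl}_q(S_0),\qquad
S^p_t=\operatorname{cl}_{l_t}(S^p_{t-1}),\qquad
S^o_t=\operatorname{cl}_{u_t-\epsilon}(S^p_{t-1}).
$$
The initial sets are $S^p_0=S_0$ and $S^o_0=\mathcal D$. Appendix A matches this notation with the original.

**Safe expansion.** A *target* is an element of $S^o_t\setminus N_{l_t}(S^p_t)$. An *expander* is a decision $z\in S^p_t$ such that $w_t(z)>\epsilon$ and $u_t(z)\ge L\,d(x,z)$ for some target $x$.

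The oracle suggests decisions in $S^o_t$. If the suggestion lies in $S^p_t$, GoOSE evaluates the objective there. Otherwise it ranks the targets by a heuristic $h_t:\mathcal D\to\mathbb R$ and finds the highest rank that has an expander. It measures $q$ at the most uncertain expander for that rank, if one exists, and passes to round $t+1$. A suggestion that leaves the optimistic set is replaced. We use only two properties of this procedure:

- **(P1)** In round $t$, GoOSE visits only decisions in $S^p_t$.
- **(P2)** If round $t$ has an expander, GoOSE measures an expander before it passes to round $t+1$.

The following is Theorem 1 of Turchetta et al. (2019), with the corrections explained after it.

**Theorem 1.** *Under the assumptions of Sec. 2, let $\delta\in(0,1)$ and*
$$
\beta_t^{1/2}=B_q+4\sigma\sqrt{\gamma_t+1+\ln(1/\delta)},\qquad C=\frac8{\ln(1+\sigma^{-2})}.
$$
*Let $t^\ast$ be the smallest positive integer with $t^\ast\epsilon^2\ge C\,|\tilde R_0|\,\beta_{t^\ast}\gamma_{t^\ast}$, and let $\max\{\sigma^2,\frac18\}\le\lambda\le\max\{\sigma^2,1\}$. For any oracle and any heuristics $h_t$, the event $\mathcal E$ has probability at least $1-\delta$, and on this event:*

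1. *Every decision $x$ visited by GoOSE satisfies $q(x)\ge0$.*
2. *If the run reaches round $t^\ast$, then for some $t\le t^\ast$,*
$$
\tilde R_\epsilon\subseteq S^o_t\subseteq S^p_t\subseteq\tilde R_0.\tag{2}
$$

*More generally, $\mathcal E$ implies both conclusions for every $0<\lambda\le\max\{\sigma^2,1\}$ and every positive nondecreasing sequence $\beta_t$ for which $t^\ast$ exists.*

The condition on the length of the run is implicit in the original statement, because $t$ advances only when the oracle asks for an uncertified decision.

**Two corrections.** The first concerns the regularizer. The original posterior has $\lambda=\sigma^2$, and Theorem 1 covers it unchanged when $\sigma^2\ge1/8$. For smaller $\sigma$, the last sentence of the theorem still derives both conclusions from $\mathcal E$. However, the original proof takes $\Pr(\mathcal E)\ge1-\delta$ from Chowdhury and Gopalan (2017), whose regularizer is at least $1$. With $\lambda=\sigma^2$ and small $\sigma$, even the safety claim fails (Sec. 4.1). Theorem 1 shows that raising $\lambda$ to $1/8$ repairs this without changing $\beta_t$, $C$ or $t^\ast$. Alternatively, one can keep $\lambda=\sigma^2$ and replace $4\sigma$ by $\sqrt2$ in $\beta_t$ (Appendix E).

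The second concerns the union with $S$ in (1). The original benchmarks include it, but the original optimistic set does not. That set can therefore lose points of $S_0$, which makes the first inclusion in (2) false (Sec. 4.2). Appendix F shows that nothing else is lost. In particular, if $q\ge\epsilon$ on $S_0$, Theorem 1 also holds for the optimistic set as printed.

**Dependence on the size of the safe set.** For $\lambda=\sigma^2$, our comparison lemma can also be combined with the count of Prajapat et al. (2024). Any $T$ successive measurement locations satisfy $4\sum_{t=1}^T\sigma_{t-1}^2(x_t)\le C\gamma_T$ (Srinivas et al., 2010, Lemma 5.3 and the proof of Lemma 5.4). For the expanders $x_1,\dots,x_T$ in Appendix D, this gives $T\epsilon^2<C\beta_T\gamma_T$. The factor $|\tilde R_0|$ can thus be deleted from the definition of $t^\ast$ in this case. The proof of Theorem 1 does not use this observation.

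## 4 Counterexamples to the Uncorrected Statement

Both examples use the complete graph on $\mathcal D=\{a,b\}$, with $S_0=\{a\}$, $B_q=L=1$, and an oracle that first suggests $b$. The kernel is the inner product of the features $e_a=(1,0)$ and $e_b=(\cos\theta,\sin\theta)$, where $0<\theta\le1$. Hence $0<d(a,b)\le\theta$, and GoOSE measures $a$ in round $0$.

### 4.1 Small noise with regularizer $\sigma^2$

Let $\sigma\le1$, $\lambda=\theta=\sigma^2$, $\epsilon=\sigma$ and $\delta=0.1$. Take $q(x)=-\langle(0,1),e_x\rangle$, so that $\|q\|_k=1$, $q(a)=0$ and $q(b)<0$. With Gaussian noise, the first measurement is $\sigma Z$ for a standard normal $Z$. The resulting interval at $a$ has center and radius
$$
c=\frac{\sigma Z}{1+\sigma^2},\qquad r=\frac{\beta_1^{1/2}\sigma}{\sqrt{1+\sigma^2}}\ge\frac\epsilon2.
$$
If $c-r\ge\sigma^2$, then $l_1(a)$ and $u_1(a)-\epsilon$ are both at least $d(a,b)$. In that case $b\in S^p_1\cap S^o_1$, and GoOSE evaluates the unsafe decision $b$.

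Since $\gamma_1=\frac12\ln(1+\sigma^{-2})$, we have $\beta_1\to1$ as $\sigma\to0$. The probability that $c-r\ge\sigma^2$ therefore tends to $\Pr(Z\ge1)>0.15>\delta$.

### 4.2 An optimistic set that loses the seed

Let $q$ and the noise be identically zero. Take $\epsilon>\beta_1^{1/2}$ large enough that $t^\ast=1$. Then $u_1(a)<\epsilon$, so $N_{u_1-\epsilon}(\{a\})$ is empty. Without the union in (1), the optimistic set in round $1$ is empty, although $a\in\tilde R_\epsilon$. In round $0$ we have $S^o_0\not\subseteq S^p_0$. Thus (2) fails for every $t\le t^\ast$.

## 5 Conclusion

The four sets in the GoOSE theorem are instances of one closure, and an inclusion between two of them can fail only at a decision where their defining functions differ. Valid confidence bounds exclude this for the two outer inclusions. For the middle inclusion such a decision is an expander, and the pigeonhole principle limits the number of rounds in which expanders exist.

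## A Definitions

Paths may have length zero. The map $\operatorname{Erg}$ is monotone and satisfies $S_0\subseteq\operatorname{Erg}(U)\subseteq U$. It is idempotent, because every node on the return path of a point of $\operatorname{Erg}(U)$ is itself in $\operatorname{Erg}(U)$.

Call $S\supseteq S_0$ *ergodic* if $\operatorname{Erg}(S)=S$. The seed $S_0$ is ergodic. From an ergodic starting set, the iterates of (1) are ergodic and increasing. As $\mathcal D$ is finite, they stabilize, and $Y=\operatorname{cl}_\varphi(S)$ satisfies
$$
S\subseteq Y=\operatorname{Erg}\big(Y\cup N_\varphi(Y)\big).\tag{3}
$$

Apart from the correction in Sec. 3, our notation differs from the original in three inessential ways.

*Reference set.* The original operators ask for paths from and to an earlier iterate instead of $S_0$. That iterate is ergodic, so concatenating paths shows that the two requirements agree.

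*Pessimistic union.* The original pessimistic operator omits the union with $S$, but $S\subseteq N_{l_t}(S)$ holds throughout the run. It holds for $S_0$ because $l_t\ge0$ there. It passes to the next iterate $S'$ because $S'\subseteq N_{l_t}(S)\subseteq N_{l_t}(S')$, and it is preserved when $l_t$ increases.

*Outward paths.* The original appendix allows any path from $S_0$ to $x$, whereas the main text asks for one inside $U$. Our proof covers both readings, since under the second the nodes of the outward path also lie in $\operatorname{Erg}(U)$. An agent that must travel between the selected decisions needs the second reading. It makes $S^p_t$ strongly connected, so that such travel is possible within (P1).

## B Preliminary lemmas

**Lemma 1 (Comparison).** *Let $X=\operatorname{cl}_\varphi(S)$ and $Y=\operatorname{cl}_\psi(S')$, where $S,S'$ are ergodic and $S\subseteq Y$. If $X\not\subseteq Y$, there are $z\in Y$ and $x\in X\setminus N_\psi(Y)$ with*
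$$
\psi(z)<L\,d(x,z)\le\varphi(z).
$$
*In particular, $\varphi\le\psi$ implies $X\subseteq Y$.*

*Proof.* In the construction of $X$, let $A$ be the last iterate contained in $Y$, and let $A'$ be the next one. If $A'\subseteq Y\cup N_\psi(Y)$, applying $\operatorname{Erg}$ and (3) would give $A'\subseteq Y$. So some $x\in A'$ lies outside $Y\cup N_\psi(Y)$. Since $A'\subseteq A\cup N_\varphi(A)$ and $x\notin A$, some $z\in A\subseteq Y$ has $\varphi(z)\ge L\,d(x,z)$. Since $x\notin N_\psi(Y)$, we also have $\psi(z)<L\,d(x,z)$. ∎

**Lemma 2 (Repeated measurements).** *Let $0<\lambda\le\max\{\sigma^2,1\}$ and $m\ge1$. If $x$ was measured at least $m-1$ times before round $t$, then $4m\,\sigma_{t-1}^2(x)\le C\gamma_m$.*

*Proof.* The posterior does not depend on the order of the measurements. No measurement increases the variance $s$ at $x$, and a measurement at $x$ changes it to $s-s^2/(s+\lambda)=s/(1+s/\lambda)$. With $\kappa=k(x,x)\le1$, it follows that
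$$
\sigma_{t-1}^2(x)\le v:=\frac{\kappa}{1+(m-1)\kappa/\lambda}.
$$
Let $\rho(y)=\ln(1+\sigma^{-2}y)/\ln(1+\sigma^{-2})$. This function is increasing and concave with $\rho(0)=0$ and $\rho(1)=1$, so $\rho(y)\ge\min\{y,1\}$. The list of $m$ copies of $x$ shows that $C\gamma_m\ge4\rho(m\kappa)$. It remains to check that $mv\le\rho(m\kappa)$.

If $\lambda\le1$, the denominator of $v$ is at least $\max\{1,m\kappa\}$, so $mv\le\min\{m\kappa,1\}\le\rho(m\kappa)$.

If $\lambda\le\sigma^2$, then $1+\sigma^{-2}v\le(\sigma^2+m\kappa)/(\sigma^2+(m-1)\kappa)$, and hence
$$
v\le\rho(v)\le\rho(m\kappa)-\rho((m-1)\kappa)\le\rho(m\kappa)/m.
$$
The first inequality uses $v\le1$, and the last uses concavity. ∎

## C Safety

In Appendices C and D we work on the event $\mathcal E$. We assume of the parameters only that $0<\lambda\le\max\{\sigma^2,1\}$ and that $\beta_t$ is positive and nondecreasing.

We have $S^p_0\subseteq\tilde R_0$. If $S^p_{t-1}\subseteq\tilde R_0$, then Lemma 1 with $l_t\le q$ gives $S^p_t\subseteq\tilde R_0$. So the last inclusion in (2) holds in every round.

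Every $x\in\tilde R_0\setminus S_0$ satisfies $q(z)\ge L\,d(x,z)$ for some $z$. Lipschitz continuity gives $q(x)\ge q(z)-L\,d(x,z)\ge0$. Thus all of $\tilde R_0$ is safe, and (P1) gives conclusion 1.

## D Completeness

Since $S_0\subseteq S^o_t$, Lemma 1 with $q-\epsilon\le u_t-\epsilon$ gives $\tilde R_\epsilon\subseteq S^o_t$ for every $t\ge1$. Only the middle inclusion remains.

Put $T=t^\ast$, and suppose that $S^o_t\not\subseteq S^p_t$ for all $t=1,\dots,T$. Both sets are closures of $S^p_{t-1}$. In each of these rounds, Lemma 1 therefore gives a decision $z\in S^p_t$ and a target $x$ with
$$
l_t(z)<L\,d(x,z)\le u_t(z)-\epsilon.
$$
This $z$ is an expander. By (P2), GoOSE measures an expander $x_t$ in each round $1\le t<T$. Let $x_T$ be any expander in round $T$.

The decisions $x_1,\dots,x_T$ lie in $\tilde R_0$, so one of them occurs $m$ times, where $T/|\tilde R_0|\le m\le T$. Let $t$ be the round of its last occurrence. By Lemma 2 and the definition of $t^\ast$,
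$$
\epsilon^2<w_t(x_t)^2\le4\beta_T\,\sigma_{t-1}^2(x_t)\le\frac{C\beta_T\gamma_T}{m}\le\frac{C\,|\tilde R_0|\,\beta_T\gamma_T}{T}\le\epsilon^2.
$$
This contradiction proves conclusion 2.

## E Main result

We use the following confidence bound (Abbasi-Yadkori et al., 2011, Thm. 2; in kernel form, Durand et al., 2018, Thm. 2.1).

> Fix $\lambda>0$. Suppose that $\|q\|_k\le B_q$, that measurement locations are chosen from past information, and that the noise is conditionally $\sigma$-sub-Gaussian. With probability at least $1-\delta$, simultaneously for all $x$ and after any number of measurements,
> $$
> |q(x)-\mu_{t-1}(x)|\le\Big(B_q+\frac{\sigma}{\sqrt\lambda}\sqrt{\ln\det(I+\lambda^{-1}\mathbf K)+2\ln(1/\delta)}\Big)\,\sigma_{t-1}(x).
> $$

*Proof of Theorem 1.* Appendices C and D show that $\mathcal E$ implies both conclusions, so it remains to bound $\Pr(\mathcal E)$. At most $t$ measurements precede round $t$. Since $\lambda\ge\sigma^2$, we have $\ln\det(I+\lambda^{-1}\mathbf K)\le2\gamma_t$. The factor in parentheses is therefore at most
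$$
B_q+\sigma\sqrt{2/\lambda}\,\sqrt{\gamma_t+\ln(1/\delta)}.
$$
This is at most $\beta_t^{1/2}$ because $\lambda\ge1/8$. As $l_0\le q\le u_0$, we obtain $\Pr(\mathcal E)\ge1-\delta$. ∎

For $\lambda=\sigma^2$, the coefficient $\sigma\sqrt{2/\lambda}$ equals $\sqrt2$. This proves the alternative correction in Sec. 3 for every $\sigma>0$.

## F The optimistic set as printed

This appendix is not needed for Theorem 1. It shows what remains true without the second correction.

Fix $t\ge1$, and write $S=S^p_{t-1}$ and $N=N_{u_t-\epsilon}$. Let $A_n$ be the iterates of (1) that define $S^o_t$, with $A_0=S$. By induction $A_n\subseteq S\cup N(A_n)$, so $A_{n+1}=\operatorname{Erg}(S\cup N(A_n))$. The printed iterates are
$$
B_0=S,\qquad B_{n+1}=N(B_n)\cap\operatorname{Erg}\big(S\cup N(B_n)\big).
$$

Suppose that $N(B_n)=N(A_n)$, as holds for $n=0$. Then $B_{n+1}=A_{n+1}\cap N(A_n)$. Any $z\in A_{n+1}\setminus B_{n+1}$ lies in $S\setminus N(S)$, so $u_t(z)<\epsilon$ and $z$ certifies nothing. Hence $N(B_{n+1})=N(A_{n+1})$. By induction, the printed optimistic set is
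$$
B=S^o_t\cap N(S^o_t).
$$

The difference $S^o_t\setminus B$ lies in $S\subseteq N_{l_t}(S^p_t)$, so both definitions give the same targets and expanders. The printed algorithm therefore satisfies (P1) and (P2), and Theorem 1 applies to its runs. In the round where (2) holds, we obtain $B\subseteq S^p_t$ and $\tilde R_\epsilon\subseteq S^p_t\subseteq\tilde R_0$.

Finally, let $x\in\tilde R_\epsilon$ satisfy $x\notin S_0$ or $q(x)\ge\epsilon$. On $\mathcal E$ we have $x\in S^o_t$ and $x\in N_{q-\epsilon}(\tilde R_\epsilon)\subseteq N(S^o_t)$, so $x\in B$. The only points of $\tilde R_\epsilon$ that the printed set can miss are thus points of $S_0$ with $q(x)<\epsilon$, as in Sec. 4.2.
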